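# Generalized Bradley-Terry Models: From Cyclic Updates to Arbitrary Orders under a Non-resonance Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang, Lin and Weng estimate individual skills from team results by a cyclic multiplicative algorithm. Under a condition on solo wins, they show that its accumulation points are stationary. We remove the need for a cyclic order. For connected data whose counts satisfy a non-resonance condition, the whole sequence converges to a positive stationary point whenever every individual is updated infinitely often. These hypotheses hold for all integer data on $k$ individuals once the usual barrier term is added, with a weight that is irrational or at most $1/k$. For every rational weight, in contrast, we construct integer data and such an order for which no accumulation point is stationary. Without non-resonance, we prove convergence on connected data when the waiting times grow subpolynomially.

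## 1 Introduction

In the Bradley-Terry model [3], individuals have positive skills $p_1,\dots,p_k$, and $s$ beats $j$ with probability $p_s/(p_s+p_j)$. Huang, Lin and Weng [6] extended it to disjoint teams by setting

$$P(I^+\text{ beats }I^-)=\frac{\sum_{j\in I^+}p_j}{\sum_{j\in I^+\cup I^-}p_j}.$$

The negative log likelihood is in general not convex. Their algorithm updates the individuals $1,\dots,k$ cyclically. Their main theorem assumes that, for each individual, the games that this individual won alone together involve everybody. It concludes that every accumulation point is positive and stationary. They also note that a barrier term with a small weight $\mu$ enforces this solo-win condition. The journal version [7] develops the model further.

Several other works study such iterations. Hunter [8] treats them as minorization-maximization algorithms, and Zhang and Yin [15] give an algorithm of this type for incomplete multinomial data. For pairs, Han, Lu and Xu [5] compare simultaneous and cyclic updates. The Łojasiewicz inequality yields whole-sequence convergence of many nonconvex descent methods [1], including block methods in which every block is updated within a bounded number of steps [14]. Arbitrary, or "free-steering," orders are classical for convex problems; see, for example, [9]. We know of no such result for the team model.

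In this paper the order may be chosen by an adversary. Any set of individuals may be updated at each step, and an individual may wait arbitrarily long. We call the order *fair* if everybody is updated infinitely often. We prove three results.

- For connected, non-resonant data, every fair order converges to a positive stationary point. The error decays polynomially in the number of completed rounds, however long the rounds are (Theorem 1). This covers all integer data with a barrier weight that is irrational or at most $1/k$. Without a barrier, it covers connected data whose counts avoid finitely many hyperplanes.
- For all connected data, the whole sequence converges if the $n$th round has length $n^{o(1)}$ (Theorem 2). Connectedness is weaker than the solo-win condition, so this contains the theorem of [6].
- For each rational $\mu>0$, some integer data and some fair order give no stationary accumulation point (Theorem 3).

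The first and third results are the main contribution. The second adapts the standard Łojasiewicz argument.

## 2 The Model and the Algorithm

We list the observed outcomes by an index $i$. Outcome $i$ has participants $I_i\subseteq\{1,\dots,k\}$, winners $\emptyset\ne W_i\subsetneq I_i$, and a real count $w_i>0$. A comparison that both teams have won at times gives two outcomes. With $q_J(p)=\sum_{j\in J}p_j$, the problem is

$$\min_p\ l(p)=\sum_i w_i\log\frac{q_{I_i}(p)}{q_{W_i}(p)}\qquad\text{subject to } p>0,\ \sum_jp_j=1. \tag{1}$$

The function $l$ is nonnegative and invariant under scaling of $p$. The barrier term of [6] is

$$-\mu\sum_{s=1}^k\log\frac{p_s}{\sum_jp_j},\qquad \mu>0. \tag{2}$$

When it is used, we regard it as $k$ more outcomes in (1): each $s$ beats all the others with count $\mu$. Define

$$N_s=p_s\sum_{i:s\in W_i}\frac{w_i}{q_{W_i}},\qquad D_s=p_s\sum_{i:s\in I_i}\frac{w_i}{q_{I_i}},\qquad g_s=p_s\frac{\partial l}{\partial p_s}=D_s-N_s .$$

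A positive point is *stationary* if $g=0$.

**Algorithm 1**

1. Take a positive $p^0$ with sum one.
2. For $t=0,1,\dots$
   - a. Choose a set $S_t\subseteq\{1,\dots,k\}$.
   - b. For each $s\in S_t$, multiply $p^t_s$ by $N_s(p^t)/D_s(p^t)$.
   - c. Normalize the result to obtain $p^{t+1}$.

The algorithm of [6] is the case $S_t=\{(t\bmod k)+1\}$. A fair order splits into *rounds*: $t_0=0$, and $t_{n+1}$ is the first time for which $S_{t_n},\dots,S_{t_{n+1}-1}$ cover everybody.

Call a set $\mathcal B$ of outcomes *connected* if, for every nonempty proper subset $S$ of the individuals, some $i\in\mathcal B$ has $W_i\subseteq S$ and $I_i\not\subseteq S$.

**Assumption 1** *The set of all outcomes is connected.*

For pairs this is Ford's condition [4]. It follows from the solo-win condition, and hence from the presence of (2). Taking $S=\{s\}$ shows that $N_s,D_s>0$, so Algorithm 1 is well defined.

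**Lemma 1** *Let $\mathcal B$ be connected. Then the feasible points with $l(p)\le l(p^0)$ form a compact set. Moreover, the ratios $q_{I_i}(p)/q_{W_i}(p)$, $i\in\mathcal B$, determine a feasible $p$.*

**Proof.** Sort the skills as $p_{(1)}\le\dots\le p_{(k)}$, and let $S$ consist of the first $j<k$ individuals in this order. The outcome $i$ supplied by connectedness gives

$$p_{(j+1)}\le q_{I_i}\le \exp(l(p)/w_i)\,q_{W_i}\le k\exp(l(p)/w_i)\,p_{(j)}.$$

Thus all skills are bounded away from zero on the level set, which is therefore compact.

For feasible $p\neq p'$, let $S$ be the set where $p'_j/p_j$ takes its maximum $\lambda$. The corresponding outcome has $q_{W_i}(p')=\lambda q_{W_i}(p)$ and $q_{I_i}(p')<\lambda q_{I_i}(p)$, so its ratios at $p$ and $p'$ differ. ∎

Fix $\kappa>0$ such that this level set lies in the compact convex set $\mathcal P=\{p: p_j\ge\kappa,\ \sum_jp_j=1\}$. The map $g$ is Lipschitz on $\mathcal P$. We use the maximum norm. In Sections 2–4, the positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the data and $p^0$.

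The next lemma is the usual majorization argument [8].

**Lemma 2** *Under Assumption 1, $l(p^t)$ is nonincreasing, and*

$$\|p^{t+1}-p^t\|+\sum_{s\in S_t}|g_s(p^t)|\le C\big(l(p^t)-l(p^{t+1})\big)^{1/2}. \tag{3}$$

**Proof.** Put $\rho_s=\log(N_s/D_s)$ at $p^t$, and consider the point before normalization. Apply $\log x\le x-1$ to the relative change of each $q_{I_i}$, and Jensen's inequality to that of each $q_{W_i}$. This gives

$$l(p^{t+1})-l(p^t)\le\sum_{s\in S_t}\big(D_s(\exp(\rho_s)-1)-N_s\rho_s\big)=-\sum_{s\in S_t}N_s\big(\exp(-\rho_s)-1+\rho_s\big)\le0 .$$

Hence the iterates stay in $\mathcal P$, where $N_s$ and $D_s$ are bounded above and away from zero. The decrease is then at least $c\sum_{s\in S_t}\rho_s^2$, while the left side of (3) is at most $C\sum_{s\in S_t}|\rho_s|$. ∎

## 3 Convergence of Algorithm 1 in Any Order

Inequality (3) says nothing about an individual who is waiting. During a long wait, the others might travel far while hardly decreasing $l$. We exclude this by an arithmetic condition on the counts. For $v\in\mathbb R^k$, with entries of any sign, put

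$$\sigma_i(v)=\mathbf 1[q_{I_i}(v)=0]-\mathbf 1[q_{W_i}(v)=0]\in\{-1,0,1\}.$$

**Assumption 2 (connected and non-resonant data)** *There is a connected set $\mathcal B$ of outcomes such that*

$$\sum_{\text{all } i}w_i\sigma_i(v)\ne0\quad\text{whenever }\sigma_{i_0}(v)=-1\text{ for some }i_0\in\mathcal B.$$

This implies Assumption 1. The barrier term is normally enough to ensure it.

**Lemma 3** *Assumption 2 holds in each of the following cases.*

1. *The observed counts are integers, and (2) is added with $\mu,2\mu,\dots,(k-1)\mu\notin\mathbb Z$. This includes every irrational $\mu>0$ and every $\mu\in(0,1/k]$.*
2. *The observed counts are real, and (2) is added with $\mu$ outside a finite set that depends on them.*
3. *Assumption 1 holds, and the counts satisfy no nontrivial linear relation with coefficients in $\{-1,0,1\}$.*

**Proof.** In the first two cases, let $\mathcal B$ consist of the barrier outcomes. If one of them has $\sigma_i(v)=-1$, then $\sum_sv_s\ne0$ and $v$ has $j$ zero entries with $1\le j\le k-1$. The barrier outcomes contribute $-j\mu$ to the sum. The other outcomes contribute one of finitely many values, all of which are integers in the first case. In the third case, let $\mathcal B$ contain every outcome. ∎

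**Theorem 1** *Under Assumption 2, there are $\alpha\in(0,1/2]$, depending only on $k$, and $C$, depending only on the data and $p^0$, with the following properties.*

*(a) For every order and all $t\le t'$,*

$$\|p^{t'}-p^t\|\le C\big(l(p^t)-l(p^{t'})\big)^\alpha . \tag{4}$$

*In particular, $p^t$ converges to a positive point $p^*$.*

*(b) There are finitely many stationary points. If the order is fair, then $p^*$ is one of them, and*

$$\sup_{t\ge t_n}\|p^t-p^*\|=O(n^{-\alpha^2}).$$

*(c) If the order is fair and the Hessian of $l$ on the simplex is positive definite at $p^*$, then this error decays geometrically in $n$.*

The implied constants in (b) and (c) may depend on the run. We first study what happens when only some individuals are updated.

### 3.1 Stationary Points on Slices

For a feasible $p$ and a set $S$ of individuals, let $V(S,p)$ be the span of $p$ and the unit vectors indexed by $S$. Its feasible points form the *$S$-slice* through $p$. Equivalently, the slice consists of the feasible $x$ with

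$$x_jp_{j'}=x_{j'}p_j\qquad\text{for all } j,j'\notin S. \tag{5}$$

Slices are convex, and updates of members of $S$ do not leave an $S$-slice. Write $g_S=(g_s)_{s\in S}$.

The function $l$ is the logarithm of a master function of a hyperplane arrangement. The principle that suitable nonzero sums of weights force isolated critical points comes from that theory [11, 13]. We prove the version we need directly.

**Lemma 4** *Under Assumption 2, every $S$-slice contains only finitely many points with $g_S=0$.*

**Proof.** Write $V=V(S,p)$, and let $V_{\mathbb C}$ be its complexification. Let $\mathcal J$ be the collection of all the sets $I_i$ and $W_i$. Define $Z$ as the set of $v\in V_{\mathbb C}$ such that $q_J(v)\ne0$ for all $J\in\mathcal J$ and

$$\sum_iw_i\left(\frac{q_{I_i}(h)}{q_{I_i}(v)}-\frac{q_{W_i}(h)}{q_{W_i}(v)}\right)=0\qquad\text{for all }h\in V_{\mathbb C}. \tag{6}$$

A point $x$ of the slice with $g_S(x)=0$ belongs to $Z$. Indeed, (6) holds at $v=x$ for $h=x$ and for the unit vectors indexed by $S$, and these span $V$. By Lemma 1, it suffices to show that for each $i_0\in\mathcal B$ the ratio $q_{I_{i_0}}/q_{W_{i_0}}$ takes finitely many values on $Z$.

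Suppose that it takes infinitely many. By Chevalley's theorem, the image of a complex constructible set under a regular function is constructible, so it is finite or cofinite in $\mathbb C$. The ratio is therefore unbounded on $Z$. Since $Z$ is invariant under scaling, there are $v^n\in Z$ with

$$q_{W_{i_0}}(v^n)=1,\qquad |q_{I_{i_0}}(v^n)|\to\infty .$$

Pass to a subsequence along which each $|q_J(v^n)|$ is either bounded or tends to infinity. Let $\mathcal C$ contain the $J$ of the first kind. Put

$$X=\{v\in V:q_J(v)=0\text{ for all }J\in\mathcal C\},$$

and choose a complement $Y$ of $X$ in $V$. Write $v^n=x^n+h^n$ with $x^n\in X_{\mathbb C}$ and $h^n\in Y_{\mathbb C}$.

The linear map $(q_J)_{J\in\mathcal C}$ is injective on $Y_{\mathbb C}$, so $h^n$ is bounded. Hence $q_J(h^n)/q_J(v^n)$ equals one for $J\in\mathcal C$ and tends to zero otherwise. Taking $v=v^n$ and $h=h^n$ in (6) and passing to the limit, we obtain

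$$\sum_iw_i\big(\mathbf 1[I_i\in\mathcal C]-\mathbf 1[W_i\in\mathcal C]\big)=0. \tag{7}$$

For $J\notin\mathcal C$ we have $|q_J(x^n)|\to\infty$, so $q_J$ does not vanish identically on $X$. A real vector space is not a finite union of proper subspaces. Thus some $v\in X$ has $q_J(v)=0$ exactly for $J\in\mathcal C$. For this $v$ we have $\sigma_{i_0}(v)=-1$, and (7) contradicts Assumption 2. ∎

We need a quantitative form that is uniform over slices.

**Lemma 5** *Under Assumption 2, there is $\gamma\in(0,1]$, depending only on $k$, with the following property. If a connected set $\Gamma\subseteq\mathcal P$ lies in one $S$-slice and $\|g_S\|\le\epsilon$ on $\Gamma$, then $\operatorname{diam}\Gamma\le C\epsilon^\gamma$.*

**Proof.** For all $S$, all $p\in\mathcal P$ and all $j$, consider the sets

$$\{x_j:\ x\in\mathcal P\cap V(S,p),\ \|g_S(x)\|\le\epsilon\}.$$

Let $\omega(\epsilon)\le1$ be the supremum of the lengths of the intervals contained in one of these sets. Each coordinate projection of $\Gamma$ is an interval, so $\operatorname{diam}\Gamma\le\omega(\epsilon)$.

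We claim that $\omega(\epsilon)\to0$ as $\epsilon\to0$. Otherwise, take $\epsilon_n\to0$ and corresponding intervals whose lengths are bounded below. Along a subsequence, $S$ and $j$ are fixed, the base points converge to some $p\in\mathcal P$, and the intervals converge to a nondegenerate interval. By compactness and (5), each interior point of that interval is the $j$th coordinate of some $x\in\mathcal P\cap V(S,p)$ with $g_S(x)=0$. This contradicts Lemma 4.

We now use two standard facts [2]. A set defined by a first-order formula in polynomial inequalities is semialgebraic (Tarski-Seidenberg). A semialgebraic function of small $\epsilon>0$ is eventually zero or is asymptotic to a nonzero multiple of a rational power $\epsilon^r$. Since $g$ is rational, these facts apply to $\omega$. In the second case $r>0$ by the claim, and it remains to bound $r$ below in terms of $k$.

Merge outcomes with the same pair $(W,I)$, and treat $\kappa$ and the counts of all possible pairs as parameters. The graph of $\omega$ is then described by sign conditions on one finite list of polynomials, which depends only on $k$. For fixed parameters the graph has empty interior. It therefore lies in the zero set of the product of those polynomials in the list that remain nonzero. The degree of this product is at most some $d(k)\ge1$.

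Two distinct monomials $\epsilon^m\omega^j$ of the product must have the same order as $\epsilon\to0$. Thus $m+jr=m'+j'r$ with $j\ne j'$, which gives $r\ge1/d(k)$. Take $\gamma=1/d(k)$. ∎

### 3.2 Proof of Theorem 1

**Part (a).** Put $\alpha_m=\gamma^m/2$. We prove the following statement by induction on $m$.

> If a finite run of consecutive iterations updates at most $m$ distinct individuals and decreases $l$ by $\Delta$, then its iterates have diameter at most $C_m\Delta^{\alpha_m}$.

The case $m=0$ is trivial. Suppose that a run updates exactly the members of $S$, where $|S|=m\ge1$. Cut it, from left to right, into shortest pieces in which all members of $S$ are updated. Call these pieces *complete*. One incomplete piece may remain at the end.

The incomplete piece updates fewer than $m$ individuals. So does each complete piece with its last iteration removed. Since $\Delta\le l(p^0)$ and $\alpha_{m-1}\le1/2$, the induction hypothesis and (3) show that every piece has diameter at most $C\Delta^{\alpha_{m-1}}$.

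Within a complete piece, (3) gives for each $s\in S$ an iterate with $|g_s|\le C\Delta^{1/2}$. As $g$ is Lipschitz,

$$\|g_S\|\le C\Delta^{\alpha_{m-1}}$$

on the polygonal path through the iterates of that piece. The paths of all complete pieces together form a connected subset of $\mathcal P$ in one $S$-slice. By Lemma 5, its diameter is at most $C\Delta^{\gamma\alpha_{m-1}}$, regardless of the number of pieces. Adding the incomplete piece finishes the induction.

This proves (4) with $\alpha=\alpha_k$. Since $l(p^t)$ converges, $p^t$ is a Cauchy sequence in $\mathcal P$.

**Part (b).** Finiteness is Lemma 4 with $S=\{1,\dots,k\}$. By (3), $g_s(p^*)=0$ for every $s$ that is updated infinitely often.

For the rate we use the Łojasiewicz inequality [10]: near any point $u^*$, a real analytic function $f$ satisfies $|f-f(u^*)|^\theta\le C\|\nabla f\|$ for some $C$ and some $\theta\in(0,1)$. We apply it to $l$ in the coordinates $\log p$, in which the gradient is $g$. We also use the following consequence of the convexity of $x^{-\nu}$, valid for $\nu>0$ and a positive sequence $e_n$:

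$$e_{n+1}\le e_n-c_ne_n^{1+\nu}\quad\Longrightarrow\quad e_{n+1}^{-\nu}\ge e_n^{-\nu}+\nu c_n . \tag{8}$$

Let $e_n=l(p^{t_n})-l(p^*)$. If some $e_n$ is zero, the sequence is eventually constant by (3). Otherwise, since each individual is updated in each round, (3) and (4) give

$$\|g(p^{t_n})\|\le C(e_n-e_{n+1})^\alpha. \tag{9}$$

For large $n$ we have $e_n\le e_n^\theta\le C\|g(p^{t_n})\|$. Hence $e_{n+1}\le e_n-ce_n^{1/\alpha}$, and (8) yields $e_n=O(n^{-\alpha/(1-\alpha)})$. Finally, (4) gives $\|p^t-p^*\|\le Ce_n^\alpha=O(n^{-\alpha^2})$ for $t\ge t_n$.

**Part (c).** Choose a small convex neighborhood $U$ of $p^*$ in the simplex on which $l$ is strongly convex. Let $x,x'\in U$ lie in one $S$-slice. Then $x'=\lambda x+h$, where $h$ is supported on $S$ and $\|h\|\le C\|x-x'\|$. Here we take $\lambda=x'_j/x_j$ for any $j\notin S$, or $\lambda=1$ if there is no such $j$. The same holds with $x$ and $x'$ exchanged. Since $\nabla l(x)\cdot x=\nabla l(x')\cdot x'=0$,

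$$c\|x-x'\|^2\le(\nabla l(x)-\nabla l(x'))\cdot(x-x')\le C\big(\|g_S(x)\|+\|g_S(x')\|\big)\|x-x'\|.$$

Thus Lemma 5 holds in $U$ with $\gamma=1$. The tail of the sequence lies in $U$, so it satisfies (4) and (9) with $\alpha=1/2$. Strong convexity now gives

$$e_n\le C\|g(p^{t_n})\|^2\le C(e_n-e_{n+1}).$$

Hence $e_n$ decays geometrically, and by (4) so does the error. ∎

## 4 Convergence without Non-resonance

If only Assumption 1 is available, the rounds may still become arbitrarily long, provided that they grow slowly.

**Theorem 2** *Under Assumption 1, suppose that the order is fair and that $\tau_n=t_{n+1}-t_n$ satisfies $\tau_n=n^{o(1)}$. Then $\sum_t\|p^{t+1}-p^t\|<\infty$, and $p^t$ converges to a positive stationary point.*

This covers the cyclic order of [6]. It also covers, almost surely, independent and identically distributed sets $S_t$ that contain each individual with positive probability, since then $\tau_n=O(\log n)$.

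**Proof.** Constants in this proof may depend on the run. Let $l_\infty=\lim_t l(p^t)$ and $e_n=l(p^{t_n})-l_\infty$. As before, we may assume that every $e_n$ is positive. Let $L_n$ be the length of the path in round $n$. By (3), the Cauchy-Schwarz inequality and the Lipschitz property of $g$,

$$L_n+\|g(p^{t_n})\|\le C\sqrt{\tau_n(e_n-e_{n+1})}.$$

Cover the compact set $\{p\in\mathcal P:l(p)=l_\infty\}$ by finitely many neighborhoods on which the Łojasiewicz inequality holds. The iterates eventually lie in their union. Therefore, for some $\theta\in(1/2,1)$ and all large $n$,

$$e_{n+1}\le e_n-c\,e_n^{2\theta}/\tau_n .$$

With $\nu=2\theta-1\in(0,1)$, (8) gives $e_n\le n^{-1/\nu+o(1)}$. Consequently,

$$\sum_{N\le n<2N}L_n\le C\Big(\sum_{N\le n<2N}\tau_n\Big)^{1/2}e_N^{1/2}\le N^{(1-1/\nu)/2+o(1)}.$$

This is summable over $N=1,2,4,\dots$. The limit lies in $\mathcal P$ and is stationary by (3). ∎

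## 5 Non-convergence for Rational Barrier Weights

Let $\mu=P/Q$ in lowest terms. By Lemma 3, Theorem 1 applies to all integer data with $k\le Q$. We show that this bound on $k$ is optimal up to a factor of 11.

**Theorem 3** *Let $\mu=P/Q>0$. There are integer counts on $k=11Q$ individuals, a positive initial point, and a fair order that updates one individual at a time, such that Algorithm 1 with the barrier (2) does not converge and has no stationary accumulation point.*

When $\mu=1$, the barrier outcomes are ordinary games. Thus the theorem of [6], under its own assumption, does not extend to all fair orders.

The iterates will circle six edges of a cube, an idea taken from Powell's example for coordinate descent [12]. His example needs an objective that is constant along those edges. Under Assumption 1, $l$ is never constant along a coordinate segment. We overcome this with auxiliary individuals who absorb the cost of each move.

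### 5.1 The Data

We use the same symbol for an individual and its skill. There are five *players* $x_1,x_2,x_3,a,b$, a partner $\hat u$ for each player $u$, and one more individual $z$. Each of these eleven has $Q-1$ *shadows*, with whom it forms a *group*. Everybody except the five players is *auxiliary*. Let $T$ be the sum of all skills. For each player $u$, put

$$\phi_u=\frac{u\hat u}{(u+z)(\hat u+z)},\qquad\text{so that}\qquad 1-\phi_u=\frac{z(u+\hat u+z)}{(u+z)(\hat u+z)}.$$

Define

$$F=\sum_{i<j}\log(x_i+x_j)-\sum_{i=1}^3\log\big((x_i+a)(x_i+b)\big)+\log\big(ab(a+b)\big),$$

$$G=-\sum_u\log\big(\phi_u(1-\phi_u)\big)-20\log\frac zT-20(50Q-1)\log\Big(1-\frac zT\Big),$$

$$H=\sum_{\text{groups }J}\Big(Q\log q_J-\sum_{j\in J}\log p_j\Big).$$

For a large integer $K$, our objective is $l=F+E$, where $E=KG+\mu H$.

We check that $l$ arises from integer counts and (2). Expand it as $\sum_Jc_J\log q_J$. The coefficients sum to zero, and $c_J$ is an integer when $1<|J|<k$. For these $J$, introduce the following outcomes.

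- If $c_J<0$, the team $J$ beats its complement $|c_J|$ times.
- If $c_J>0$, one non-shadow member of $J$ beats the rest of $J$ exactly $c_J$ times. We choose $z$ whenever $z\in J$.

After subtracting these outcomes and (2) from $l$, we are left with $\sum_jn_j\log(T/p_j)$. Comparing coefficients gives

- $n_j=0$ for each shadow,
- $n_z=5K-P$,
- $n_{\hat u}=K-P$ for each partner,
- an integer $n_u\ge K-P-2$ for each player.

For large $K$ all of these are nonnegative, and we let $j$ beat everybody else $n_j$ times. In particular, $N_u\ge K/2$ for each player.

### 5.2 Moving One Player

The update commutes with scaling, so we omit the normalization. Write a point as $(y,\eta)$, where $y$ lists the players and $\eta$ the auxiliary individuals. We will keep $y$ in $\mathcal Y=[0.9,2.1]^5$.

The function $E$ attains its global minimum when every shadow equals its original, every $\phi_u$ is $1/2$, and $T=50Qz$. Given the first condition, the other two read

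$$\hat u=\frac{z(u+z)}{u-z},\qquad \sum_u\psi(u/z)=49,\qquad\text{where }\psi(\xi)=\xi+\frac{\xi+1}{\xi-1}.$$

For $y\in\mathcal Y$ and $0<z\le0.3$ we have $u/z\ge3$, and so $\psi'(u/z)>0$. The sum is less than $42$ at $z=0.3$ and tends to infinity as $z\to0$. Hence there is a unique solution with $z<0.3$. It defines a smooth function $\eta^*(y)$, and the full gradient of $E$ vanishes at $(y,\eta^*(y))$.

For fixed $y$, the shadow-to-original ratios, the $\phi_u$, and $z/T$ are local coordinates for $\eta$ at $\eta^*(y)$. To see this, suppose that all their differentials vanish on a tangent vector. Since $\partial\phi_u/\partial\hat u\neq0$, that vector is determined by $dz$. Moreover,

$$0=d(T/z)=-Q\sum_u\psi'(u/z)\frac{u}{z^2}\,dz,$$

so $dz=0$. In these coordinates $E$ is a sum of functions of separate variables, each with a nondegenerate minimum. Thus its Hessian in $\eta$ is positive definite at $\eta^*(y)$.

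It follows that cyclic updates of the auxiliary individuals, started close enough to $\eta^*(y)$, converge to $\eta^*(y)$. Their distance from it never exceeds a constant times the initial distance. The radius and the constant are uniform in $y\in\mathcal Y$, although they depend on $K$. Indeed, $E(y,\cdot)$ is uniformly strongly convex on a ball of fixed radius about $\eta^*(y)$. Each update has size $O(\|\eta-\eta^*(y)\|)$ and does not increase $E$, so iterates that start close enough remain in the ball and obey the distance bound. By the proof of Lemma 2, the steps and the auxiliary partial derivatives tend to zero. Strong convexity then gives convergence.

At $(y,\eta^*(y))$, a player has $g_u=u\,\partial F/\partial u$, and its update is $u\mapsto u/(1+g_u/N_u)$. For large $K$, this *ideal step* has the sign of $-\partial F/\partial u$, and its size lies between

$$c_K\,|\partial F/\partial u|\qquad\text{and}\qquad \frac CK\,|\partial F/\partial u| . \tag{10}$$

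From here on $c$ and $C$ are absolute constants, while $c_K>0$ may depend on the data.

A *move* of $u$ consists of at least one cyclic pass over the auxiliary individuals, followed by one update of $u$. By taking enough passes, we bring $\eta$ as close to $\eta^*(y)$ as we wish, and the step of $u$ as close to the ideal step as we wish. Moves can be repeated as long as $y$ stays in $\mathcal Y$ and the steps stay below a fixed positive threshold that depends on the data.

### 5.3 The Order

Read the index of $x$ modulo 3, and put $\delta_m=10^{-m}\delta$ for a small $\delta>0$. Let $\lambda_m$ denote the individual $b$ for odd $m$ and $a$ for even $m$. Define the *overshoot*

$$d_m=(-1)^{m+1}(x_m-\lambda_m),$$

always evaluated at the current skills. Start with $a=1$, $b=2$, $d_m=\delta_m$ for $m=-2,-1,0$, and $\eta=\eta^*(y)$. Stage $n=1,2,\dots$ has two parts:

1. Repeat moves of $x_n$ until $d_n\ge\delta_n$.
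2. Make one move of $\lambda_n$.

We show by induction that these stages can be carried out, and that from the end of part 1 of stage $m$ until $x_m$ moves again,

$$0.9\,\delta_m\le d_m\le1.1\,\delta_m . \tag{11}$$

For $m\le0$, we assert (11) from the start.

In part 1 of stage $n$, write $x=x_n$. The individuals $\lambda_{n-1}$ and $\lambda_{n-2}$ are $a$ and $b$ in some order, so

$$(-1)^n\frac{\partial F}{\partial x}=\frac{d_{n-2}}{(x+x_{n-2})(x+\lambda_{n-2})}-\frac{d_{n-1}}{(x+x_{n-1})(x+\lambda_{n-1})}.$$

By (11), $d_{n-2}/d_{n-1}>8$. On $\mathcal Y$, the two denominators differ by a factor of at most $(4.2/1.8)^2<6$. The right side therefore lies between $c\delta_n$ and $C\delta_n$.

Make each step accurate to within half of the ideal step. By (10), $x$ then increases for odd $n$ and decreases for even $n$. Its steps are bounded below during the stage and are at most $C\delta_n/K$. It starts near $\lambda_{n-3}$, so it travels toward $\lambda_n$. Part 1 thus ends after finitely many moves, with

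$$\delta_n\le d_n\le(1+C/K)\delta_n .$$

At this time two of the $x_i$ are within $C\delta_n$ of $\lambda_n$, and the third is within $C\delta_n$ of $\lambda_{n-1}$. When $(x_1,x_2,x_3)$ is a permutation of $(a,a,b)$,

$$\frac{\partial F}{\partial a}=-\frac2{2a}-\frac1{a+b}+\frac1a+\frac1{a+b}=0 .$$

The same holds with $a$ and $b$ exchanged. Hence $|\partial F/\partial\lambda_n|\le C\delta_n$, and a sufficiently accurate move in part 2 changes $\lambda_n$ by at most $C\delta_n/K$.

The moves of $a$ and $b$ from stage $m$ onward therefore change $d_m$ by at most $C\delta_m/K$ in total. Choose $K$ so large that these errors preserve (11). Then choose $\delta$ so small that $y$ stays in $\mathcal Y$ and all steps stay below the threshold of Section 5.2. This completes the induction, and the resulting order is fair.

In stage $n$ we also continue each series of auxiliary passes until $\|\eta-\eta^*(y)\|\le\delta_n$. Then $\eta-\eta^*(y)\to0$ along the whole sequence, which stays in a compact subset of the positive orthant. The skills $a$ and $b$ converge to limits $a^*<b^*$. The ratio $x_1/a$ has both $1$ and $b^*/a^*$ as accumulation points, so the normalized iterates do not converge.

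At any accumulation point, $\nabla E=0$. One of the $x_i$ equals $a^*$, another equals $b^*$, and the third has some value $\xi$. The partial derivatives of $F$ with respect to the first two are

$$\frac1{a^*+\xi}-\frac1{2a^*}\qquad\text{and}\qquad\frac1{b^*+\xi}-\frac1{2b^*}.$$

They cannot both vanish. Stationarity is unaffected by normalization, so Theorem 3 follows. ∎

Together with Lemma 3 and Theorem 1, this gives an exact criterion.

**Corollary 1** *Fix $\mu>0$. Algorithm 1 with the barrier (2) converges to a stationary point for every $k$, all integer counts, every positive initial point and every fair order if and only if $\mu$ is irrational.*

To conclude, fairness alone guarantees convergence on connected, non-resonant data, and a barrier weight of at most $1/k$ makes all integer data of this kind. As in [6], the guarantee is stationarity. We do not claim that the limit is a global minimizer.
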